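# Polynomial Time Set Packing from Truncated Gröbner Bases of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The truncated Gröbner basis of Thomas and Weismantel is a test set for a packing program $\max\{cx : Ax\le b,\ x\in\{0,1\}^n\}$ and for all of its subprograms. It recognizes optimal solutions, but it serves a single cost vector, so the arguments that make Graver bases efficient do not apply to it. We prove that a set packing program whose truncated Gröbner basis has degree at most $k$ is solved exactly by a linear relaxation of Sherali–Adams type whose order depends only on $k$. For fixed $k$, these programs are therefore solvable in polynomial time, with costs encoded in binary. We also prove a limitation for general packing programs, which may have exponentially many constraints. A randomized algorithm that knows $c$, but sees the constraints only through tests of feasibility and reducibility, needs $2^{\Omega(n^{1/3})}$ tests.

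**Key words:** integer programming, truncated Gröbner basis, test set, set packing, Sherali–Adams relaxation, finitely dependent coloring.

## 1 Introduction

A *packing program* is an integer program $\max\{cx : Ax\le b,\ x\in\{0,1\}^n\}$ with $A\in\mathbb N^{d\times n}$, $b\in\mathbb N^d$ and $c\in\mathbb N^n$. It is a *set packing program* if $A$ is a $0,1$ matrix without zero columns and $b=\mathbf 1$. Ties in cost are broken in favor of the lexicographically larger point, so that of two distinct points one is always *better*.

Conti and Traverso [3] showed that an integer program can be solved in two steps: compute a Gröbner basis of a toric ideal, then reduce a feasible solution by it. Thomas and Weismantel [13] shortened the first step by truncating the basis at the right hand side; see also [9]. For a packing program their construction yields the test set $T$ of [14]. The purpose of truncation is to obtain a small test set. This leaves the question of whether a small test set makes the program easy. Each reduction improves the solution, but the resulting bound on the number of reductions is exponential in the input size.

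Positive answers are known for larger test sets or under further hypotheses. Schulz, Weismantel and Ziegler [10] proved that a $0,1$ program is solvable in polynomial time if one can augment with respect to *every* cost vector. Graver bases give polynomial algorithms because the difference of two solutions splits into moves that are all applicable at once [6]. If the initial ideal of the untruncated toric ideal is square-free, then linear programming suffices ([12], Chapter 8). Cifuentes and Onn [2] compute normal forms for several structured classes of matrices. None of these arguments covers the truncated basis. It is valid for one cost vector only, and a move of large gain may become applicable only after a long chain of moves of tiny gain.

In this paper we answer the question for set packing programs whose truncated basis has bounded degree. They are solvable in polynomial time, because *the degree of the test set bounds the order of a linear relaxation that solves the program exactly*. Apart from the bound on column sums implied by the degree, nothing is assumed about the matrix. The order we obtain is a rapidly growing function of the degree. We do not settle the question for bases of polynomial size and unbounded degree, or for explicitly given bases of general packing programs.

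Section 2 contains this result (Theorem 2.8 and Corollary 2.9). Its starting point is the familiar use of minimal augmenting graphs for stable sets [7]. The new ingredient is that a difference of solutions can be split into test vectors by local and irrevocable choices. We schedule these choices by a coloring, as is customary in distributed computing [5]. The coloring comes from a theorem of Holroyd and Liggett [8], which was carried over to graphs of bounded degree in [1]. Averaging over it produces a dual solution of the relaxation.

Section 3 shows that for general packing programs no polynomial algorithm can work from feasibility and reducibility tests alone (Theorem 3.1). The closest earlier results concern arbitrary orders rather than linear costs. Gärtner [4] gave a subexponential randomized algorithm and an exponential deterministic lower bound for abstract optimization problems. A randomized lower bound of $n^{\Omega(\log n)}$ for acyclic unique sink orientations appears in [15].

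## 2 Set packing programs with test sets of bounded degree

We first recall the test set of a general packing program from Section 3 of [13]. Introduce variables $s$ for the slacks of $Ax\le b$ and $\bar x$ for the slacks of the upper bounds. The monomials of multidegree $(\beta,\nu)$ are the monomials $x^z s^{\beta-Az}\bar x^{\nu-z}$ with $0\le z\le\nu$ and $Az\le\beta$. Among these, the one belonging to the best point $z$ is standard, and the others lie in the initial ideal. A vector $g=g^+-g^-\in\mathbb Z^n$ corresponds to the binomial

$$bin(g)=x^{g^+}s^{(Ag)^-}\bar x^{g^-}-x^{g^-}s^{(Ag)^+}\bar x^{g^+}.$$

Its terms are coprime, and its multidegree is $(\max\{Ag^+,Ag^-\},\,g^++g^-)$. The set $T$ consists of the vectors $g$, with $g^+$ better than $g^-$, for which $bin(g)$ is up to sign in the reduced Gröbner basis and has multidegree at most $(b,\mathbf 1)$. The last condition says that $g^+$ and $g^-$ are feasible.

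**Lemma 2.1** *Let $g\neq0$, with $g^+$ and $g^-$ feasible. Then $g\in T$ if and only if $g^+$ is the best and $g^-$ the second best point of*
$$\{z\in\mathbb N^n : z\le g^++g^-,\ Az\le\max\{Ag^+,Ag^-\}\}.$$

*Proof.* Let $g\in T$. The monomial of $g^-$ is a minimal generator of the initial ideal, so it shares no variable with the monomial of a better point $z$. Hence $z$ differs from $g^-$ on the whole support of $g$, which means that $z=g^+$. Conversely, suppose that $g^+$ is the only better point. Its monomial is standard and coprime to that of $g^-$. Thus the monomial of $g^-$ lies in the initial ideal and none of its proper divisors does. ■

For the rest of this section the program is a set packing program. We replace $c$ by $2^nc+(2^{n-1},\dots,2,1)$. This induces the same order on $\{0,1\}^n$, makes all costs positive, and gives distinct sets distinct costs. Two columns are *adjacent* if they have a one in a common row. A *packing* is a set of pairwise non-adjacent columns. We write $\chi^Q$ for the incidence vector of a set $Q$, $c(Q)$ for its cost, and $N(Q)$ for the set of its neighbors.

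By Lemma 2.1, $T$ consists of the vectors $\chi^P-\chi^Q$ such that $P$ and $Q$ are disjoint and are the best and the second best packing in $P\cup Q$. We make the following assumption.

$(D_k)$ *Every column of $A$ has at most $k$ ones, and every vector in $T$ has at most $k$ non-zero entries.*

Each term of $bin(g)$ has total degree at least $\|g\|_1$, and the unit vectors belong to $T$. Therefore $(D_k)$ holds whenever all binomials of the truncated basis have total degree at most $k$.

**Example 2.2** Let the columns of $A$ have supports $\{1,2\},\{2,3\},\{1,3\}$, and let $c=(6,5,4)$. Then $T$ consists of $e_1,e_2,e_3,e_1-e_2,e_1-e_3,e_2-e_3$, and $(D_2)$ holds. The optimal value is $6$. The linear relaxation has value $15/2$, although all binomials of the truncated basis are square-free.

**Definition 2.3** *Let $X$ and $Y$ be disjoint packings. We say that $X$ dominates $Y$ if $c(Q)\le c(N(Q)\cap X)$ for all $Q\subseteq Y$.*

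Equivalently, $X$ is the best packing in $X\cup Y$.

**Lemma 2.4** *(i) The support of every vector in $T$ is connected.*
*(ii) If $X$ does not dominate $Y$, then $\chi^Q-\chi^{N(Q)\cap X}\in T$ for some non-empty $Q\subseteq Y$.*
*(iii) $X$ dominates $Y$ if and only if $\chi^X-\chi^Y$ is a sum of vectors of $T$ with pairwise disjoint supports.*

*Proof.* (i) Let $\chi^P-\chi^Q\in T$, and suppose that $P\cup Q$ splits into two non-empty parts with no edge between them. Taking $P$ on one part and $Q$ on the other gives two packings different from $P$ and $Q$. Their costs add up to $c(P)+c(Q)$. So one of them is better than $Q$, a contradiction.

(ii) Choose $Q\subseteq Y$ minimal with $c(Q)>c(N(Q)\cap X)$, and put $P=N(Q)\cap X$. Let $Z\ne Q$ be a packing in $P\cup Q$. Then $Q'=Z\cap Q$ is a proper subset of $Q$, and
$$c(Z)\le c(Q')+c(P)-c(N(Q')\cap X)\le c(P).$$
Hence $Q$ is the best and $P$ the second best packing in $P\cup Q$.

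(iii) Suppose that $X$ dominates $Y$ and $X\cup Y\neq\emptyset$. Then $Y$ does not dominate $X$. By (ii) there is a non-empty $P\subseteq X$ such that $\chi^P-\chi^Q\in T$, where $Q=N(P)\cap Y$. No element of $Y\setminus Q$ has a neighbor in $P$. So $X\setminus P$ dominates $Y\setminus Q$, and induction applies.

Conversely, let $\chi^X-\chi^Y=\sum_i(\chi^{P_i}-\chi^{Q_i})$ be a sum of the stated kind. Each $P_i$ dominates $Q_i$. For $Q\subseteq Y$ we get
$$c(Q)=\sum_i c(Q\cap Q_i)\le\sum_i c(N(Q)\cap P_i)=c(N(Q)\cap X).\quad ■$$

The decomposition in (iii) is found in the order in which reduction would apply the moves. In that order, a choice may depend on choices made arbitrarily far away. The next lemma allows us to start anywhere. Distances are measured in the graph induced on $X\cup Y$.

**Lemma 2.5** *Assume $(D_k)$. Let $X$ dominate $Y$, and let $v\in X\cup Y$. Call $\chi^P-\chi^Q\in T$ removable at $v$ if $P\subseteq X$, $Q\subseteq Y$, $v\in P\cup Q$, and $X\setminus P$ dominates $Y\setminus Q$. Then some vector is removable at $v$. The set of such vectors is determined by the elements of $X$ and $Y$ within distance $2k$ of $v$.*

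*Proof.* Take a decomposition as in Lemma 2.4 (iii). The summand whose support contains $v$ is removable, by the other direction of the same statement.

Now consider any $\chi^P-\chi^Q\in T$ with $P\subseteq X$, $Q\subseteq Y$ and $v\in P\cup Q$. Its support lies within distance $k-1$ of $v$. Suppose that it is not removable. By Lemma 2.4 (i) and (ii) there is a set $Q'\subseteq Y\setminus Q$, contained in a connected subset of $X\cup Y$ with at most $k$ elements, such that
$$c(Q')>c\big(N(Q')\cap(X\setminus P)\big).\tag{1}$$
Since $X$ dominates $Y$, the set $Q'$ has a neighbor in $P$. So $Q'$ lies within distance $2k-1$ of $v$. Thus the vector is removable exactly when no $Q'\subseteq Y\setminus Q$ within that distance satisfies (1). This can be read off the ball of radius $2k$. ■

Let $X^*$ be the optimal packing and $x^*$ its incidence vector. For a packing $Z$, let $H(Z)$ be the graph induced on the symmetric difference of $X^*$ and $Z$. A row is covered at most once by each packing, so all degrees in $H(Z)$ are at most $k$. A ball of radius $\rho$ therefore has at most $(k+1)^\rho$ vertices. Let $H'(Z)$ be the graph joining distinct vertices at distance at most $4k$ in $H(Z)$. Its degrees are at most $\Delta=(k+1)^{4k}$. Put $q=4^{\Delta^2}$, and fix an ordering of $T$.

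The following procedure is used only in the analysis, so it may refer to $X^*$.

**The local decomposition procedure**

**Input:** A packing $Z$ and a proper coloring of $H'(Z)$ with colors $1,\dots,q$.
**Output:** Vectors of $T$ with disjoint supports and sum $x^*-\chi^Z$.

(1) Set $X:=X^*\setminus Z$ and $Y:=Z\setminus X^*$.
(2) For $t=1,\dots,q$, and for each $v$ of color $t$ that is still in $X\cup Y$: output the first vector $\chi^P-\chi^Q$ that is removable at $v$, and set $X:=X\setminus P$, $Y:=Y\setminus Q$.

**Proposition 2.6** *The procedure is correct. For each vertex $z$, the output vector whose support contains $z$ is determined by the ball of radius $3kq$ around $z$ in $H(Z)$ and the colors on that ball.*

*Proof.* Initially $X$ dominates $Y$, since a better packing in $X\cup Y$ together with $X^*\cap Z$ would be better than $X^*$. By Lemma 2.5 every step can be carried out, and it preserves domination. Every vertex is eventually removed.

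Vertices of one color are more than $4k$ apart, so the steps of one round do not affect each other. A vertex $z$ can be removed in round $t$ only by a vertex $v$ within distance $k-1$. The choice at $v$ depends only on which vertices within distance $2k$ of $v$ have survived round $t-1$. By induction, what has happened to $z$ after round $t$ is determined by the colored ball of radius $3kt$. ■

It remains to choose the coloring. We need only that its *distribution* on a ball is locally determined. We use the following theorem of Holroyd and Liggett [8].

*There is a random sequence $(\xi_i)_{i\in\mathbb Z}$ with values in $\{1,2,3,4\}$ and shift invariant law, such that $\xi_i\ne\xi_{i+1}$ for all $i$, and such that $(\xi_i)_{i\in I}$ and $(\xi_j)_{j\in J}$ are independent whenever $|i-j|\ge2$ for all $i\in I$, $j\in J$.*

**Lemma 2.7** *For each packing $Z$ there is a random proper $q$-coloring of $H'(Z)$ with the following property. Its law on the ball of radius $\rho$ around a vertex $z$ of $H(Z)$ depends on $Z$ only through the ball of radius $\rho+4k$ around $z$.*

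*Proof.* List the neighbors of each vertex of $H'(Z)$ by increasing column index. Give an edge $\{i,j\}$ with $i<j$ the label $(a,a')$ if $j$ is the $a$-th neighbor of $i$ and $i$ is the $a'$-th neighbor of $j$. For a fixed label, each vertex has at most one edge going up and at most one going down. So the edges with this label partition the vertices into increasing paths, some of them trivial.

For each of the $\Delta^2$ labels and each of its paths, color the path by consecutive terms of an independent copy of $(\xi_i)$. The color of a vertex is the list of its $\Delta^2$ values. This is a proper coloring with at most $q$ colors.

Let $B$ be the ball of radius $\rho$. It meets each path in maximal runs of consecutive vertices. Different runs are colored independently, and a run with $l$ vertices has the law of $(\xi_1,\dots,\xi_l)$. Hence the law on $B$ is determined by the labeled edges of $H'(Z)$ inside $B$. These are determined by the ball of radius $\rho+4k$. ■

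We can now prove the main theorem. Put $R=3kq+4k$ and $r(k)=k(k+1)^R$.

**Theorem 2.8** *Suppose that a set packing program satisfies $(D_k)$. Then there are polynomials $\lambda_g(x,s)$, $g\in T$, with non-negative coefficients and degree at most $r(k)$, such that every feasible solution $x$ satisfies*
$$x^*-x=\sum_{g\in T}\lambda_g(x,\mathbf 1-Ax)\,g.\tag{2}$$

*Proof.* Run the procedure on a packing $Z$ with the coloring of Lemma 2.7, and let $p_g(Z)$ be the probability that $g$ is output. Taking expectations gives $x^*-\chi^Z=\sum_g p_g(Z)\,g$.

Fix $g$ and an element $z$ of its support. If $z$ is not a vertex of $H(Z)$, then $p_g(Z)=0$. Otherwise, by Proposition 2.6 and Lemma 2.7, $p_g(Z)$ is determined by the ball of radius $R$ around $z$.

This ball can be found by questions of the form "which column of $Z$, if any, covers row $i$?" One question about a row of $z$ shows whether $z$ is a vertex of $H(Z)$. The neighbors of a vertex in $X^*\setminus Z$ are found by asking about its rows. The neighbors of a vertex in $Z\setminus X^*$ are the adjacent columns of $X^*$, which do not depend on $Z$. So $p_g$ is computed by a decision tree of depth at most $r(k)$.

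For $x=\chi^Z$ and $s=\mathbf 1-Ax$, the answer "column $j$" has indicator $x_j$, and the answer "no column" has indicator $s_i$. The indicator of a leaf is therefore a monomial in $x$ and $s$ of degree at most $r(k)$. Let $\lambda_g$ be the sum of these monomials, each multiplied by the value of $p_g$ at its leaf. ■

**Example 2.2 continued.** Here $x^*=e_1$, and all four feasible solutions satisfy
$$x^*-x=x_2(e_1-e_2)+x_3(e_1-e_3)+s_1s_2\,e_1.$$

We now describe the relaxation. It is that of Sherali and Adams [11], in the form in which products of slacks are also admitted. Let $f(x,s)$ be a polynomial of degree at most $r$. Substitute $s=\mathbf 1-Ax$, and simplify by $x_j^2=x_j$ and by $x_ix_j=0$ for adjacent $i,j$. The result is a linear combination of the monomials $x^J=\prod_{j\in J}x_j$, where $J$ is a packing with $|J|\le r$. Replacing each $x^J$ by a new variable $\eta_J$ gives a linear form $\Lambda f$. The *relaxation of order $r$* is the linear program

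$$\max\Big\{\sum_j c_j\eta_{\{j\}} : \eta_\emptyset=1,\ \Lambda m\ge0\text{ for all monomials } m(x,s)\text{ of degree at most } r\Big\}.$$

Every feasible solution $x$ gives a feasible point $\eta_J=x^J$.

**Corollary 2.9** *Suppose that a set packing program satisfies $(D_k)$, as it does when its truncated Gröbner basis has degree at most $k$. Then every optimal solution $\eta$ of the relaxation of order $r(k)$ has $(\eta_{\{1\}},\dots,\eta_{\{n\}})=x^*$. For fixed $k$, the program is solvable in time polynomial in the size of $A$ and the binary length of $c$.*

*Proof.* The monomials $x^J$ are linearly independent as functions on the packings, since their table of values is triangular with respect to inclusion. So $\Lambda f$ depends only on the values of $f$ at feasible solutions, and we may apply $\Lambda$ to each coordinate of (2). For any feasible $\eta$ this gives
$$x^*-(\eta_{\{1\}},\dots,\eta_{\{n\}})=\sum_{g\in T}(\Lambda\lambda_g)\,g,\qquad \Lambda\lambda_g\ge0.$$
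Since $cg>0$ for all $g\in T$, the value of $\eta$ is at most $cx^*$. Equality forces all coefficients to vanish. Finally, for fixed $k$ the relaxation has polynomially many variables and constraints, with coefficients of polynomial length. ■

The algorithm does not need to be given $T$. We also point out that $(D_k)$ is a condition on the cost vector, not just on the matrix. For $c_j=2^j$, every vector of $T$ has exactly one positive entry. Hence every matrix with bounded row and column sums satisfies $(D_k)$ for this cost and a bounded $k$, although set packing over such matrices is NP-hard for general costs.

## 3 A lower bound for general packing programs

The algorithm of Section 2 uses the constraints explicitly. We now return to general packing programs and consider algorithms that do not. Such an algorithm knows $c$ and may make *tests*. A test consists of a point $x\in\{0,1\}^n$ and a set $S$ of coordinates. The answer is "infeasible" if $x$ is infeasible. Otherwise it is "reducible" if some better feasible point agrees with $x$ on $S$, and "irreducible" if none does.

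Tests suffice to carry out reduction by $T$. Given a reducible pair $(x,S)$, go through the remaining coordinates and add each one to $S$ if the pair stays reducible. At the end, the only better feasible point that agrees with $x$ on $S$ is the point $y$ obtained by flipping all other coordinates. Lemma 2.1 then gives $y-x\in T$. Gärtner's algorithm [4] solves the program with $e^{O(\sqrt n)}$ tests in expectation.

**Theorem 3.1** *Let $n$ be sufficiently large and $h=\lfloor n^{1/3}/22\rfloor$. There are a vector $c\in\mathbb N^n$ with entries below $2^{h+1}$ and a probability distribution on packing programs with cost $c$, having possibly exponentially many constraints, with the following property. Any randomized algorithm that makes at most $2^h-2$ tests outputs a feasible point of maximum cost with probability $o(1)$.*

A *face* of $\{0,1\}^n$ is obtained by fixing some coordinates, and their number is its *codimension*. There are $3^n$ faces. We put
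$$L=2^h,\quad m=\lfloor n/5\rfloor,\quad \beta=3mL,\quad \varepsilon=\frac1{200h},\quad K_j=200h^2j,\quad M_j=\lceil 4n(1-\varepsilon)^{-K_j}\rceil .$$

**Lemma 3.2** *There is a vector $c$ with $L\le c_i<2L$ such that every face of codimension at most $n/25$ contains points of each cost $\beta+1,\dots,\beta+L$.*

*Proof.* Choose $\rho_1,\dots,\rho_m$ independently and uniformly from $\{0,\dots,L-1\}$. For $0<a<L$, call $i$ *good* if the fractional part of $a\rho_i/L$ lies in $[1/4,3/4]$. This has probability at least $1/2$. By Hoeffding's inequality, there are fewer than $3m/8$ good indices with probability at most $e^{-m/32}<1/L$. We may therefore fix the $\rho_i$ so that every $a$ has at least $3m/8$ good indices.

Let $I\subseteq\{1,\dots,m\}$ have at least $3m/4$ elements, and put $\omega=e^{2\pi\sqrt{-1}/L}$. For each $a$, the set $I$ contains at least $m/8$ good indices. The number of subsets of $I$ whose $\rho$-sum is $\tau$ modulo $L$ is thus
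$$\frac1L\sum_{a=0}^{L-1}\omega^{-a\tau}\prod_{i\in I}(1+\omega^{a\rho_i})\ \ge\ \frac{2^{|I|}}L\big(1-L\,2^{-m/16}\big)>0 .$$

Put $c_i=L+\rho_i$ for $i\le m$ and $c_i=L$ otherwise. Consider a face of codimension at most $n/25\le m/4$, and let $1\le t\le L$. Choose the free coordinates among the first $m$ so that these $m$ coordinates have cost $\sigma\equiv t\pmod L$. Then $0\le\sigma<2mL$. We need $(\beta+t-\sigma)/L$ ones among the other coordinates, a number between $m$ and $3m+1$. There are at least $4m$ of these coordinates and at most $m/4$ are fixed, so this is possible. ■

We construct a random list $\mathcal C_v$ of faces for each binary word $v$ of length at most $h$. The list of the empty word contains only the whole cube. For $|v|=j<h$, put $\mathcal C_{v0}=\mathcal C_v$. To form $\mathcal C_{v1}$, each entry $\mu$ of $\mathcal C_v$ makes $M_j$ independent trials. In a trial, each free coordinate of $\mu$ is independently fixed to $0$ with probability $\varepsilon$, fixed to $1$ with probability $\varepsilon$, and otherwise left free. If at most $4\varepsilon n$ coordinates were newly fixed, the resulting face is entered in $\mathcal C_{v1}$ as a *child* of $\mu$. All faces in these lists have codimension at most $4\varepsilon nh=n/50$.

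If a face $\Phi$ meets $\mu$, let $\delta=\delta(\Phi,\mu)$ be the number of coordinates fixed in $\Phi$ and free in $\mu$. A trial meets $\Phi$ with probability $(1-\varepsilon)^\delta$. Conditioned on this, the expected number of newly fixed coordinates is at most $2\varepsilon n$. So the trial then gives a child with probability at least $1/2$.

Call an entry $\mu\in\mathcal C_v$ *heavy* for $\Phi$ if it meets $\Phi$ and $\delta(\Phi,\mu)>K_{|v|+1}$. The expected number of children of a heavy entry that meet $\Phi$ is at most
$$M_j(1-\varepsilon)^{K_{j+1}}\le 5ne^{-h}=:p.\tag{3}$$

**Lemma 3.3** *With probability $1-o(1)$, the following hold for all words $v$ and faces $\Phi$.*
*(i) If $|v|<h$, and $\mu\in\mathcal C_v$ meets $\Phi$ with $\delta(\Phi,\mu)\le K_{|v|}$, then a child of $\mu$ meets $\Phi$.*
*(ii) At most $2n$ entries of $\mathcal C_v$ are heavy for $\Phi$.*

*Proof.* (i) Conditioned on $\mathcal C_v$ with $|v|=j$, a given pair $(\mu,\Phi)$ fails with probability at most $\exp(-M_j(1-\varepsilon)^{K_j}/2)\le e^{-2n}$. Each list has at most $\prod_jM_j\le(5n)^he^{2h^3}\le e^{n/2}$ entries. The total failure probability is at most $2^h3^ne^{n/2}e^{-2n}=o(1)$.

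(ii) Fix $\Phi$, and let $W_v$ count the heavy entries of $\mathcal C_v$. Then $W_{v0}\le W_v$. The parent of a heavy entry is heavy. So, given $\mathcal C_v$, the number $W_{v1}$ is bounded by a sum of independent indicators of total mean at most $pW_v$. As $p\le1/2$,
$$\mathbb E\big[e^{W_{v1}}\mid\mathcal C_v\big]\le e^{(e-1)pW_v}\le e^{W_v}.$$
Hence $\mathbb E\,e^{W_v}\le e$ for all $v$, and $W_v>2n$ has probability at most $e^{1-2n}$. Now sum over the at most $2^{h+1}3^n$ pairs $(v,\Phi)$. ■

Let $w_1,\dots,w_L$ be the words of length $h$ in lexicographic order. Let $E_t$ be the set of points of cost $\beta+t$ that lie in a face of $\mathcal C_{w_t}$, and put
$$F_t=\{x\in\{0,1\}^n : cx\le\beta\}\cup E_1\cup\dots\cup E_t .$$
Since $c_i\ge L$ for all $i$, the set $F_t$ is closed under changing ones to zeros. It is therefore the feasible set of a packing program, with a constraint $\sum_{i\in J}x_i\le|J|-1$ for each $J$ with $\chi^J\notin F_t$. The program of Theorem 3.1 is the one with feasible set $F_L$.

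Property (i) has the following consequence.

$(*)$ *If $\mu\in\mathcal C_v$ meets $\Phi$ and $\delta(\Phi,\mu)\le K_{|v|}$, then $\Phi$ meets $E_t$ for every $w_t$ that begins with $v$.*

Indeed, $\delta$ does not increase on passing to a child. So (i) leads to an entry $\mu'\in\mathcal C_{w_t}$ such that $\Phi\cap\mu'$ is a face of codimension at most $n/50+K_h\le n/25$, and Lemma 3.2 applies. Taking for $\Phi$ the whole cube shows that $E_L\neq\emptyset$.

We say that a face *skips at $t$* if it misses $E_t$ but meets $E_{t'}$ for some $t'>t$.

**Lemma 3.4** *Let the face $\Phi$ be a function of the lists $\mathcal C_v$ for which $v$ is a prefix of one of $w_1,\dots,w_t$. Then the probability that (i) and (ii) hold and $\Phi$ skips at $t$ is at most $2nhp$.*

*Proof.* Suppose that this happens, with $\Phi$ meeting $E_{t'}$. Let $v$ be the longest common prefix of $w_t$ and $w_{t'}$. Then $w_t$ begins with $v0$ and $w_{t'}$ begins with $v1$. So some $\mu\in\mathcal C_v$ has a child that meets $\Phi$. As $\mu\in\mathcal C_{v0}$ and $\Phi$ misses $E_t$, statement $(*)$ shows that $\mu$ is a heavy entry of $\mathcal C_v$.

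Now condition on the lists named in the statement. There are at most $h$ words $v$ such that $w_t$ begins with $v0$. For each of them the heavy entries of $\mathcal C_v$ are determined, and by (ii) we need only consider the case in which there are at most $2n$. The trials that form $\mathcal C_{v1}$ keep their original law, because $v1$ is not a prefix of any of $w_1,\dots,w_t$. The bound follows from (3). ■

*Proof of Theorem 3.1.* Fix the random choices of the algorithm. Consider the simulated run in which the $t$-th test is answered according to $F_{t+1}$. In this run the $t$-th test $(x,S)$ is a function of $E_1,\dots,E_t$, and the output is a function of $E_1,\dots,E_{L-1}$. Let $\Phi$ be the face of points that agree with $x$ on $S$.

For each test, apply Lemma 3.4 to $\{x\}$ at $t$ and to $\Phi$ at $t+1$. Apply it also to the output at $L-1$. These are fewer than $2L$ applications, and
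$$2L\cdot2nhp=20n^2h(2/e)^h=o(1).$$
So with probability $1-o(1)$, properties (i) and (ii) hold and none of these faces skips. Assume this.

The sets $E_{t'}$ are disjoint, so the point $x$ of the $t$-th test lies in no $E_{t'}$ with $t'>t$. Hence $x$ belongs to $F_{t+1}$ exactly when it belongs to $F_L$, and in that case $cx\le\beta+t$. Suppose that $x$ is feasible. If $\Phi$ meets $E_{t+1}$, then both programs answer "reducible". If not, then $\Phi\cap F_{t+1}=\Phi\cap F_L$, and again the answers agree.

Thus the simulated run is the true run on $F_L$. Its output does not lie in $E_L$, which is the set of feasible points of maximum cost. ■

## References

[1] A. Akbari et al.: Online locality meets distributed quantum computing, Proceedings STOC, 2025.

[2] D. Cifuentes & S. Onn: On the complexity of toric ideals, arXiv:1902.01484, 2019.

[3] P. Conti & C. Traverso: Buchberger algorithm and integer programming, Proceedings AAECC-9, Springer LNCS 539, 1991, 130-139.

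[4] B. Gärtner: A subexponential algorithm for abstract optimization problems, SIAM Journal on Computing 24, 1995, 1018-1035.

[5] M. Ghaffari, F. Kuhn & Y. Maus: On the complexity of local distributed graph problems, Proceedings STOC, 2017.

[6] R. Hemmecke, S. Onn & R. Weismantel: A polynomial oracle-time algorithm for convex integer minimization, Mathematical Programming 126, 2011, 97-117.

[7] A. Hertz & V. V. Lozin: The maximum independent set problem and augmenting graphs, in *Graph Theory and Combinatorial Optimization*, Springer, 2005.

[8] A. E. Holroyd & T. M. Liggett: Finitely dependent coloring, Forum of Mathematics, Pi 4, 2016, e9.

[9] P. N. Malkin: Truncated Markov bases and Gröbner bases for integer programming, arXiv:math/0612615, 2006.

[10] A. S. Schulz, R. Weismantel & G. M. Ziegler: 0/1-integer programming: optimization and augmentation are equivalent, Proceedings ESA, Springer LNCS 979, 1995, 473-483.

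[11] H. D. Sherali & W. P. Adams: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM Journal on Discrete Mathematics 3, 1990, 411-430.

[12] B. Sturmfels: *Gröbner Bases and Convex Polytopes*, University Lecture Series 8, American Mathematical Society, 1996.

[13] R. R. Thomas & R. Weismantel: Truncated Gröbner bases for integer programming, Applicable Algebra in Engineering, Communication and Computing 8, 1997, 241-256.

[14] R. Urbaniak, R. Weismantel & G. M. Ziegler: A variant of the Buchberger algorithm for integer programming, SIAM Journal on Discrete Mathematics 10, 1997, 96-108.

[15] Finding the sink of an acyclic unique sink orientation takes superpolynomial time, arXiv:2612.37748, 2026.
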